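# On the Number of Iterations of the Modified Subgradient Algorithm for 0–1 Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the iterations of the modified subgradient algorithm on the sharp augmented Lagrangian dual of a feasible problem with a linear cost and linear equality constraints over a subset of $\{0,1\}^n$. The subproblems are solved exactly, and the step-sizes are of Polyak type, based on any upper bound for the optimal value. Once the step-size parameters reach an explicit threshold, the count is polynomial in $n$ and independent of the coefficients and the number of constraints. We find its worst-case order for all fixed parameters, with a logarithmic gap on one critical curve. In particular, for $\delta$ times Polyak's step, the worst case is unbounded if $\delta<1$, is $\Theta(n^2\log n)$ if $1\le\delta<2$, is $n^{5/3}$ up to logarithmic factors if $\delta=2$, and is $\Theta(n\log n)$ if $\delta>2$.

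**Mathematics Subject Classifications.** 90C09, 90C26, 49M29, 90C60

**Key words:** Integer programming, Iteration complexity, Sharp Lagrangian, Spherical codes, Subgradient optimization

## 1. Introduction

The classical Lagrangian dual of an integer program usually has a duality gap. The sharp augmented Lagrangian of Rockafellar and Wets [17] removes this gap (see [8]), and Gasimov [9] devised the *modified subgradient* (MSG) *algorithm* for the resulting dual problem. Burachik, Gasimov, Ismayilova and Kaya [4] proved convergence results for broad classes of step-sizes. They also compared three step-size rules by their iteration counts on test problems, including an integer program.

In this paper we ask how large these counts can be for 0–1 programs. Can they be bounded by a polynomial in the number of variables alone, and how does the answer depend on the step-size?

Burachik, Iusem and Melo [5] obtained finite termination for a variant with different step-sizes, and [6] extends this approach to infinite dimensions. Iteration estimates for augmented Lagrangian duals of integer programs appear in [19, 21]. They involve the required accuracy or the location of a dual solution. The general theory gives little reason to expect more. On a polyhedral dual, Polyak's method [15] is the relaxation method of [1, 14], which is not even polynomial in the input size on general systems [11].

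The closest results we know concern a single dual parameter. Radzik [16] proved a strongly polynomial bound for the Newton–Dinkelbach method on linear 0–1 ratios. Wang, Yang and Zhang [20] improved it to $O(n^2\log n)$, and Dadush, Koh, Natura and Végh [7] obtained $O(n\log n)$ for a look-ahead variant.

We prove an $O(n^2\log n)$ bound for the MSG algorithm with any number of multipliers, assuming only an explicit lower bound on the step-sizes. Polyak's step satisfies this assumption, and the order is attained for it. With sufficiently long steps the worst case falls to $\Theta(n\log n)$. At the transition it is governed by spherical codes, and its exponent is $5/3$. To our knowledge, no polynomial bound independent of the data was known for this algorithm. We count subproblems and make no claim about the cost of solving them.

We use several known ideas. Counting geometrically decreasing subset sums goes back to Goemans and Radzik [16], and measuring iterates by their slack at a later dual point is the approach of [7]. At the transition we use an estimate of Balla [2] and a code with parameters of the same order as Sidel'nikov's [18].

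Section 2 contains the setting and three combinatorial lemmas. Section 3 describes the algorithm and states the main theorem. We prove the upper bounds in Section 4 and construct worst-case problems in Section 5.

## 2. Preliminaries

Let $X\subset\{0,1\}^n$ with $n\ge2$, and let $f_0:\mathbb R^n\to\mathbb R$ and $f:\mathbb R^n\to\mathbb R^m$ be affine, with arbitrary real coefficients. The problem

$$(P)\qquad \min\{f_0(x): x\in X,\ f(x)=0\}$$

is assumed feasible, and its optimal value is denoted by $\overline H$. For $z=(u,c)\in\mathbb R^m\times\mathbb R_+$, the sharp Lagrangian and the dual function are

$$L(x,z):=f_0(x)+c\|f(x)\|-\langle u,f(x)\rangle,\qquad H(z):=\min_{x\in X}L(x,z),$$

where the norm is Euclidean. We have $H\le\overline H$, and the dual solutions are the points at which equality holds.

Logarithms are to base 2. A *dyadic interval* is an interval $[2^r,2^{r+1})$ with $r\in\mathbb Z$. The $i$th coordinate vector is written $\mathbf 1_i$.

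The first lemma is a form of Goemans' lemma (see [16] and [7, Lemma 3.5]) in which the test function may change from point to point.

**LEMMA 1.** *Let $d\in\{1,2\}$ and $y_1,\dots,y_M\in\{0,1\}^n$. Suppose that for each $i$ there is a scalar or vector polynomial $F_i$ of degree at most $d$ such that*

$$\|F_i(y_i)\|>\sum_{j>i}\|F_i(y_j)\|.$$

*Then $M=O(n^d\log n)$.*

*Proof.* Let $\phi(y)\in\{0,1\}^N$, with $N\le(n+1)^d$, list the monomials of degree at most $d$. Each $F_i$ is linear in $\phi$. Suppose two distinct sets of indices give the same sum of the vectors $\phi(y_j)$. Applying $F_i$, where $i$ is the least index in their symmetric difference, contradicts the hypothesis. Hence $2^M\le(M+1)^N$, and $M=O(N\log N)$. □

For $d=1$ this order is known to be attained (see [10]). We need a version with controlled values. The proof adapts the coin-weighing constructions of [3, 12].

**LEMMA 2.** *For all large $n$ there are a linear function $\omega$ and points $y_1,\dots,y_T\in\{0,1\}^n$, with $T=\Theta(n\log n)$, such that $2^{-t}\le\omega(y_t)<2^{1-t}$ for all $t$.*

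*Proof.* The functions $\chi_S(\xi):=\prod_{i\in S}\xi_i$, for $S\subset\{1,\dots,d\}$, form a basis of the real functions on $\{-1,1\}^d$. Order the sets by nondecreasing cardinality. Put $t_S:=\sum_{S'\preceq S}(|S'|+1)$, and define $\omega$ by $\omega(\chi_S):=2^{t_S}$.

For $U\subset S$, the function

$$y:=\chi_S\prod_{i\in U}\frac{1+\xi_i}{2}=2^{-|U|}\sum_{V\subset U}\chi_{S\setminus V}$$

takes values in $\{0,\pm1\}$. The integers $t_{S\setminus V}$ with $V\neq\emptyset$ are distinct and less than $t_S$. So $2^t\le\omega(y)<2^{t+1}$ for $t=t_S-|U|$. These exponents cover $1,\dots,2^d(1+d/2)$.

Splitting $y$ into positive and negative parts gives a 0–1 vector with $2^{d+1}$ coordinates. Take the largest $d$ with $2^{d+1}\le n$, reverse the numbering, and rescale $\omega$. □

The Gram matrix estimate in the next proof follows Balla [2].

**LEMMA 3.** *Let $v_1,\dots,v_M\in\mathbb R^N$ be unit vectors with pairwise inner products at most $\zeta:=(4N)^{-2/3}$. Then at least $M/24$ of them can be listed so that each has distance at least $1/\sqrt2$ from the span of those listed after it.*

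*Proof.* Put $\nu_{ij}:=\max\{0,-\langle v_i,v_j\rangle\}$, $a_i:=\sum_j\nu_{ij}$ and $b_i:=\sum_j\nu_{ij}^2$. Since $b_i=-\langle v_i,\sum_j\nu_{ij}v_j\rangle$, we have

$$b_i^2\le\Big\|\sum_j\nu_{ij}v_j\Big\|^2\le b_i+\zeta a_i^2,$$

and so $b_i\le1+\sqrt\zeta\,a_i$. Expanding $\|\sum_iv_i\|^2\ge0$ gives $\sum_ia_i\le M+\zeta M^2$. Therefore

$$G:=\sum_{i,j}\langle v_i,v_j\rangle^2\le M+\zeta^2M^2+\sum_ib_i\le3M+2\zeta^{3/2}M^2=3M+\frac{M^2}{2N}.$$

For an orthogonal projection $\Pi$ of rank $D$, the Cauchy–Schwarz inequality gives

$$\sum_i\|\Pi v_i\|^2=\operatorname{tr}\Big(\Pi\sum_iv_iv_i^T\Big)\le\sqrt{DG}.\tag{1}$$

Taking $\Pi=I$ yields $M^2\le NG$, and hence $G\le6M$.

Now choose vectors for as long as some $v_i$ has distance at least $1/\sqrt2$ from the span of those already chosen. If this ends with $D$ vectors, then (1) gives $M/2\le\sqrt{6DM}$, so $D\ge M/24$. List them in reverse order. □

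## 3. The MSG Algorithm and the Main Result

We allow zero step-size parameters, so that the classical subgradient method is included.

**Step 0.** Choose $z_0=(u_0,c_0)$ with $c_0\ge0$, and a number $\widehat H\ge\overline H$.

**Step k.1.** Find a minimizer $x_k$ of $L(\cdot,z_k)$ over $X$. Put $g_k:=\widehat H-H(z_k)$. If $f(x_k)=0$ or $g_k=0$, then STOP.

**Step k.2.** Choose $s_k,\varepsilon_k\ge0$, set

$$u_{k+1}:=u_k-s_kf(x_k),\qquad c_{k+1}:=c_k+(s_k+\varepsilon_k)\|f(x_k)\|,$$

and continue with $k+1$.

Either stopping test implies that $z_k$ is a dual solution. In the first case $x_k$ solves $(P)$. In the second case $L(x,u_k,c_k+1)\ge\overline H+\|f(x)\|$ on $X$, so every minimizer of $L(\cdot,u_k,c_k+1)$ solves $(P)$. Such a minimizer is the auxiliary primal point of [4].

The *length* of a run is the number of updates it performs. In the analysis, $K\ge2$ is any finite number of updates that have been performed. For $k<K$ we write

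$$\rho_k:=\|f(x_k)\|>0,\qquad e_k:=f(x_k)/\rho_k,$$

and we put $\sigma_k(x):=L(x,z_k)-\widehat H$. The update gives

$$\sigma_{k+1}(x)-\sigma_k(x)=\Delta_k(x):=\rho_k\big[(s_k+\varepsilon_k)\|f(x)\|+s_k\langle e_k,f(x)\rangle\big]\ge0.\tag{2}$$

Thus $\{g_k\}$ is nonincreasing, which is the ascent property of [9]. Moreover, $\sigma_k\ge-g_k$ on $X$, with equality at $x_k$. It follows that

$$\sum_{k=i}^{l-1}\Delta_k(x_j)\le g_i-g_j<g_i\qquad(i\le l\le j<K).\tag{3}$$

The *Polyak-type rule* with parameters $\eta>0$ and $\alpha\ge0$ is

$$s_k=\eta\,\frac{g_k}{\rho_k^2},\qquad\varepsilon_k=\alpha s_k.\tag{4}$$

Its behaviour depends on the two numbers

$$\kappa:=(2+\alpha)\eta,\qquad\mu:=(1+\alpha)\eta.$$

The subgradient method with $\delta$ times Polyak's step is the case $\alpha=0$, $\eta=\delta/2$. For it, $\kappa=\delta$ and $\mu=\delta/2$.

**EXAMPLE 1.** Let $\kappa<1$ and $\widehat H=\overline H$, and suppose $z_0$ is not a dual solution. For instance, minimize $-x$ subject to $x=0$ over $\{0,1\}$, starting from $z_0=0$. By (2),

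$$g_{k+1}\ge-\sigma_{k+1}(x_k)=(1-\kappa)g_k>0.$$

No dual solution is reached, so the run is infinite although $X$ is finite.

Let $W(n)$ be the supremum of the lengths of runs with rule (4). It is taken over all problems $(P)$ with $n$ variables and any $m$, and over all choices of $z_0$, $\widehat H$ and minimizers. Adding unused variables shows that $W$ is nondecreasing.

**THEOREM 1.** *Fix $\eta>0$ and $\alpha\ge0$. The following hold, with constants depending only on $\eta$ and $\alpha$.*

(a) *If $\kappa<1$, then $W(n)=\infty$.*

(b) *If $\mu<1\le\kappa$, then $W(n)=\Theta(n^2\log n)$.*

(c) *If $\mu=1$, then $W(n)=\Omega\big((n/\log n)^{5/3}\big)$ and $W(n)=O(n^{5/3}\log^2n)$.*

(d) *If $\mu>1$, then $W(n)=\Theta(n\log n)$.*

*The lower bounds already hold for $z_0=0$, $\widehat H=\overline H$ and $m=O(n)$, however ties in the subproblems are broken.*

Example 1 proves (a). The other parts are proved in the next two sections.

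## 4. Termination Results

The results of this section do not require rule (4), and they place no upper bound on $s_k$.

**LEMMA 4.** *The numbers $\rho_k$ occupy $O(n\log n)$ dyadic intervals.*

*Proof.* List the occupied intervals in decreasing order, and choose one $\rho_k$ from every second interval. Each chosen number exceeds the sum of the later ones. Apply Lemma 1 with $F_i=f$. □

### 4.1. ANALYSIS WITH GENERAL STEP-SIZES

**THEOREM 2.** *Assume that at every update*

$$(2s_k+\varepsilon_k)\rho_k^2\ge g_k.\tag{5}$$

*Then the run has length $O(n^2\log n)$, with an absolute constant.*

We divide the run into a small number of blocks. Within a block, the slacks of suitable iterates at its last dual point decrease geometrically. Multiplication by a conjugate factor turns the slack into a quadratic polynomial, to which Lemma 1 applies.

*Proof. Step 1: Passing to a subsequence.* By (5) and $c_k\ge0$,

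$$\Delta_k(x_k)\ge g_k,\qquad c_{k+1}\ge\frac{g_k}{2\rho_k}.\tag{6}$$

Call $i$ and $j$ *linked* if $\langle e_i,e_j\rangle\ge-1/2$. Among any three indices two are linked, because $\|e_i+e_j+e_l\|^2\ge0$. For linked indices, in either order,

$$\Delta_i(x_j)\ge\Big(\frac{s_i}2+\varepsilon_i\Big)\rho_i\rho_j\ge\frac{g_i\rho_j}{4\rho_i}.\tag{7}$$

By (3), linked indices $i<j$ therefore satisfy $\rho_j\le4\rho_i$.

Call $j$ *minor* if $\rho_l>4\rho_j$ for some $l$ with $j<l<K$. We claim that

$$\rho_j\le4\rho_i\quad\text{whenever } i<j\tag{8}$$

holds both among the minor indices and among the others. For the others this is the definition. If it failed for minor indices $i<j$, we could choose $l>j$ with $\rho_l>4\rho_j$. Then no two of $i,j,l$ would be linked, which is impossible.

Keep the larger class and relabel it as $1,\dots,M$, where $M\ge K/2$. For $k<M$, redefine $\Delta_k:=\sigma_{k+1}-\sigma_k$. This is the original increment at that iterate plus further nonnegative increments. Hence (3), (6) and (7) remain valid for the retained indices, and (8) now holds throughout.

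*Step 2: Division into blocks.* Define the nonincreasing sequences

$$R_k:=\max_{j\ge k}\rho_j,\qquad E_k:=\min_\ell\,\max_{j\ge k}\operatorname{dist}(f(x_j),\ell),$$

where $\ell$ ranges over the lines through the origin. By (8), $R_k/4\le\rho_k\le R_k$. By Lemma 4, the numbers $R_k$ occupy $O(n\log n)$ dyadic intervals.

Suppose that $k_1<\dots<k_r$ and $E_{k_i}>KE_{k_{i+1}}$ for all $i<r$. Let $\ell_i$ attain the minimum defining $E_{k_{i+1}}$. Some $j_i\ge k_i$ satisfies $\operatorname{dist}(f(x_{j_i}),\ell_i)\ge E_{k_i}$, and necessarily $j_i<k_{i+1}$. Lemma 1 applies to the points $x_{j_i}$, with $F_i$ the projection of $f$ onto $\ell_i^\perp$. Thus $r=O(n\log n)$. Taking every $(\lceil\log K\rceil+1)$th occupied interval shows that the nonzero $E_k$ occupy $O(n\log n\log K)$ dyadic intervals.

We can therefore partition $\{1,\dots,M\}$ into $O(n\log n\log K)$ intervals of indices with the following property. On each of them $R_k$ varies by a factor of at most 2, and $E_k$ either does the same or vanishes. The numbers $\rho_k$ then vary by a factor of at most 8.

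Let $a$ be the last index of one such interval. If the interval contains an index $b$ with $\langle e_b,e_a\rangle<0$, cut it after the last such $b$. The resulting pieces, together with the uncut intervals, are called *blocks*.

We claim that for every block $J$, with last index $l$, there are $a,b\ge l$ such that

$$\rho_j\|e_j-w\|^2\le C_0\big(\rho_a\|e_a-w\|^2+\rho_b\|e_b-w\|^2\big)\qquad(j\in J,\ \|w\|=1),\tag{9}$$

where $C_0$ is an absolute constant.

For a block ending at a cut, use the indices $a,b$ above. Then $\|e_a-w\|^2+\|e_b-w\|^2\ge\frac12\|e_a-e_b\|^2\ge1$, so (9) holds with constant 32.

Any other block ends at $a$, and $\langle e_j,e_a\rangle\ge0$ throughout it. By the definition of $E_a$, there is $b\ge a$ with

$$E_a\le\operatorname{dist}(f(x_b),\mathbb Re_a)\le\rho_b\|e_b-e_a\|.$$

The sine of the angle between two lines satisfies the triangle inequality, since it is the operator norm distance between their projections. Comparing $e_j$ and $e_a$ with a line attaining $E_j$, and using (8), we obtain

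$$\frac{\|e_j-e_a\|}{\sqrt2}\le\sin\angle(e_j,e_a)\le\frac{E_j}{\rho_j}+\frac{E_j}{\rho_a}\le\frac{10E_a}{\rho_a}.$$

Since $\rho_j\le8\rho_a$ and $\rho_b\le4\rho_a$, it follows that $\rho_j\|e_j-e_a\|^2\le6400\,\rho_b\|e_b-e_a\|^2$. Now (9) follows from these bounds and from

$$\|e_j-w\|\le\|e_j-e_a\|+\|e_a-w\|,\qquad\|e_b-e_a\|\le\|e_b-w\|+\|e_a-w\|.$$

*Step 3: Estimates within a block.* By (2), each $\Delta_k$ is a nonnegative combination of functions $\|f(x)\|-\langle w,f(x)\rangle$ with $\|w\|=1$. The value of such a function at $x_j$ is $\frac12\rho_j\|e_j-w\|^2$. So (9) implies

$$\Delta_k(x_j)\le C_0\big(\Delta_k(x_a)+\Delta_k(x_b)\big)\qquad(j\in J).$$

Let $i\in J$ with $i<l$. Sum this inequality over $i\le k<l$, first with $j=k$ and then with $j=i$. With $C_1:=2C_0$, inequalities (3) and (6) give

$$\sum_{k=i}^{l-1}g_k\le C_1g_i,\qquad0\le\sigma_l(x_i)\le C_1g_i.\tag{10}$$

As $\{g_k\}$ is nonincreasing,

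$$g_{i+h}\le\frac{C_1}{h}\,g_i\qquad(i\in J,\ 1\le h\le l-i).\tag{11}$$

We also need a lower estimate. If $j\in J$ and $j+2<l$, then two indices $i<i'$ among $j,j+1,j+2$ are linked. Since $\sigma_{i+1}(x_i)\ge0$, inequalities (7) and (8) give

$$\sigma_l(x_i)\ge\Delta_{i'}(x_i)\ge g_{j+2}/16.\tag{12}$$

*Step 4: Counting.* Write $J=\{k,\dots,l\}$ and $R:=R_k$, and let $h$ be a large absolute integer. For every $r\ge1$ with

$$k+rh+2+h\lceil\log K\rceil\le l,$$

select an index $i_r\in\{k+rh,\,k+rh+1\}$ satisfying (12) with $j=k+rh$. This selects at least $|J|/h-O(\log K)$ indices.

Suppose at least one index is selected, and put $S_r:=\sigma_l(x_{i_r})>0$. If $h$ is large enough, then (10)–(12) give

$$S_r\le\frac{C_1^2g_k}{h}\le\frac{g_k}{16},\qquad S_{r+1}\le\frac{16C_1^2}{h-2}S_r\le\frac{S_r}{64},$$

$$g_l\le16\Big(\frac{C_1}h\Big)^{\lceil\log K\rceil}S_r\le\frac{S_r}{64K}.$$

Consider the quadratic polynomial

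$$Q_J(x):=c_l^2\|f(x)\|^2-\big(\widehat H-f_0(x)+\langle u_l,f(x)\rangle\big)^2=\sigma_l(x)\big(2c_l\|f(x)\|-\sigma_l(x)\big).$$

By (6), $g_k\le2c_lR$. Hence $S_r\le c_lR/8\le c_l\rho_{i_r}$, and

$$\tfrac18c_lRS_r\le Q_J(x_{i_r})\le2c_lRS_r.$$

For $j\ge l$ we have $-g_l\le\sigma_l(x_j)<0$ and $\rho_j\le R$, so $|Q_J(x_j)|\le4c_lRg_l$. Consequently, the sum of $|Q_J(x_j)|$ over all selected $j>i_r$, in this block and all later ones, is at most

$$\Big(\frac2{63}+\frac4{64}\Big)c_lRS_r<Q_J(x_{i_r}).$$

By Lemma 1 with $d=2$, the total number of selected indices is $O(n^2\log n)$. Summing over the blocks gives

$$K\le2M=O\big(n^2\log n+n\log n\,\log^2K\big),$$

which implies $K=O(n^2\log n)$. □

### 4.2. ON LONGER PENALTY STEPS

**THEOREM 3.** *Assume that $(s_k+\varepsilon_k)\rho_k^2\ge\mu g_k$ at every update, for a fixed $\mu\ge1$.*

(a) *If $\mu>1$, the run has length $O(n\log n)$, with a constant depending on $\mu$.*

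(b) *If $\mu=1$ and $\varepsilon_k\le\alpha s_k$ for a fixed $\alpha\ge0$, the run has length $O(n^{5/3}\log^2n)$, with a constant depending on $\alpha$.*

*Proof.* Put $\theta_i:=s_i/(s_i+\varepsilon_i)\in[0,1]$. For $i<j<K$, the inequality $\Delta_i(x_j)<g_i$ gives

$$\theta_i\langle e_i,e_j\rangle<\frac{\rho_i}{\mu\rho_j}-1.\tag{13}$$

(a) Suppose $M$ of the numbers $\rho_k$ lie within a factor $\sqrt\mu$ of each other. By (13), their directions have pairwise inner products below $-b$, where $b:=1-\mu^{-1/2}$. Expanding the squared norm of their sum gives $M\le1+1/b$. Each dyadic interval therefore contains $\rho_k$ for a bounded number of indices, and Lemma 4 applies.

(b) The vectors $f(x_k)$ lie in a space of dimension at most $N:=n+1$. Take $\zeta$ from Lemma 3 and put $\lambda:=1+\zeta/(1+\alpha)$. Define the $r$th *band* as $\{k<K:\lambda^r\le\rho_k<\lambda^{r+1}\}$. Since $\theta_i\ge1/(1+\alpha)$, inequality (13) shows that the directions in a band have pairwise inner products at most $\zeta$. Select and order a fraction of at least $1/24$ of each band by Lemma 3.

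Let $p$ be the least integer with $\lambda^{p-1}\ge2K$, so that $p=O(n^{2/3}\log K)$. Fix a residue class of $r$ modulo $p$, and concatenate the lists of its bands in order of decreasing $r$.

For a listed index $i$, let $F_i$ be the projection of $f$ onto the orthogonal complement of the later listed directions in the same band. Then $\|F_i(x_i)\|\ge\rho_i/\sqrt2$. For a later index $j$, the value $F_i(x_j)$ is zero if $j$ is in the same band, and has norm at most $\rho_j\le\rho_i/(2K)$ otherwise.

By Lemma 1, each residue class contains $O(n\log n)$ indices. Thus $K=O(n^{5/3}\log n\log K)$, and the assertion follows. □

Theorems 2 and 3 give all the upper bounds in Theorem 1.

## 5. Worst-Case Problems

Throughout this section we use rule (4) with $\kappa\ge1$. The functions $f_0$ and $f$ are linear, the origin is the only feasible point, and $\widehat H=\overline H=0$.

### 5.1. PRESCRIBING A RUN

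For $w\ne0$ put

$$\Gamma(w,v):=\frac{\eta\langle w,v\rangle+\mu\|w\|\|v\|}{\|w\|^2}.$$

Then $\Gamma(w,w)=\kappa$ and $\Delta_k(x)=g_k\Gamma(f(x_k),f(x))$. We abbreviate $\Gamma_{ij}:=\Gamma(f(x_i),f(x_j))$.

**LEMMA 5.** *Let $X=\{0,x_1,\dots,x_M\}$ with $f(x_k)\ne0$, and let $g_1,\dots,g_M>0$. Starting from $z_1$ with $c_1\ge0$, define $z_{k+1}$ by Step k.2 and (4), using $x_k$ and $g_k$. Suppose that $L(x_k,z_k)=-g_k$ for all $k$, and*

$$g_j+\sum_{i=k}^{j-1}g_i\Gamma_{ij}<g_k\qquad(k<j).\tag{14}$$

*Then $x_k$ is the unique minimizer of $L(\cdot,z_k)$ over $X$. In particular, the run from $z_1$ has length at least $M$.*

*Proof.* For $j>k$, the left side of (14) equals $-L(x_j,z_k)$. For $j<k$, (2) gives $L(x_j,z_k)\ge(\kappa-1)g_j\ge0$. Finally, $L(0,z_k)=0$. □

The next lemma obtains a long run by perturbing a problem in which many points are tied.

**LEMMA 6.** *For every $\beta\in(0,1)$ there is $\tau\in(0,1)$, depending only on $\beta,\eta,\alpha$, with the following property. Let $x_1,\dots,x_M\in\{0,1\}^n$ with $M\ge2$. Let $f_0$ and $A,B:\mathbb R^n\to\mathbb R^m$ be linear, with $v_k:=Ax_k\ne0$. Suppose that*

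(i) *$f_0(x_k)=-\|v_k\|$ for all $k$;*

(ii) *$\beta<\Gamma(v_i,v_j)<1/\beta$ for $i\ne j$, and $\Gamma(v_i,v_j)<1-\beta$ for $i<j$;*

(iii) *the numbers $b_k:=\langle v_k,Bx_k\rangle/\|v_k\|$ are positive and satisfy $b_{k+1}\le\tau b_k$.*

*Then there is a problem with $n+1$ variables and $m+1$ constraints on which every run from $z_0=0$ has length at least $M$.*

*Proof.* Take $f:=A+tB$ with $t>0$ small, and let $\bar z:=(0,1)$. Then

$$S_k:=L(x_k,\bar z)=\|v_k+tBx_k\|-\|v_k\|=tb_k+o(t).$$

For small $t$, the $S_k$ are positive, $S_{k+1}\le2\tau S_k$, and the $\Gamma_{ij}$ satisfy the inequalities in (ii).

We construct the run backwards from $\bar z$. For numbers $g_i$ to be determined, set

$$z_k:=\bar z-\sum_{i=k}^M\frac{g_i}{\rho_i}(-\eta e_i,\mu).$$

The requirement $L(x_k,z_k)=-g_k$ becomes

$$(\kappa-1)g_k+\sum_{i>k}\Gamma_{ik}g_i=S_k.\tag{15}$$

The constants in the terms $O(\tau)$ below depend only on $\beta,\eta,\alpha$. They do not depend on $M$, because all sums are bounded by geometric series.

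If $\kappa>1$, solve (15) for $k=M,\dots,1$. For small $\tau$, backward induction gives $S_k/2\le(\kappa-1)g_k\le S_k$. Indeed, these bounds for the later indices make the sum in (15) nonnegative and at most $O(\tau)S_k$.

If $\kappa=1$, omit the point $x_M$ from $X$ and omit the last equation. Solve the $k$th equation for $g_{k+1}$, for $k=M-1,\dots,1$. The same induction gives $S_k/2\le\Gamma_{k+1,k}\,g_{k+1}\le S_k$. Put $g_1:=g_2/\tau$.

In both cases $g_k>0$ and $g_{k+1}=O(\tau)g_k$. The left side of (14) is therefore at most $(1-\beta+O(\tau))g_k$, so (14) holds for small $\tau$. Also $c_1>0$ for small $t$. Lemma 5 gives at least $M-1$ updates from $z_1$, each with a unique minimizer.

It remains to start from zero. Replacing $f_0$ by $f_0-\langle u_1,f\rangle$, we may assume $u_1=0$. Add a binary variable $\xi$, the constraint $\Lambda\xi=0$, and the cost term $-c_1\Lambda\xi/\mu$. Replace $X$ by $(X\times\{0\})\cup\{(0,1)\}$.

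For large $\Lambda$, the new point is the unique minimizer at $z_0=0$. The first update sets the penalty parameter to $c_1$ and changes only the new multiplier, which has no effect on the old points. From then on the new point has nonnegative Lagrangian value, since $\kappa\ge1$. The run constructed above therefore follows. □

### 5.2. THREE FAMILIES OF PROBLEMS

**Problem 1** (lower bound in Theorem 1(b)). Let $\mu<1$ and $\beta:=\frac12\min\{\mu,1-\mu\}$. Take $\tau$ from Lemma 6 and an integer $h$ with $2^{1-h}\le\tau$. Take $\omega$ and $y_1,\dots,y_T$ from Lemma 2, and put

$$p:=\lfloor T/h\rfloor,\qquad M:=np=\Theta(n^2\log n).$$

For large $n$ there are $w_1,\dots,w_M\in\{-1,1\}^n$ whose pairwise inner products have absolute value at most $n^{2/3}$. Indeed, by Hoeffding's inequality [13], a random pair fails this condition with probability at most $2\exp(-n^{1/3}/2)$.

Write $k=(i-1)p+r$ with $1\le i\le n$ and $1\le r\le p$. Using the positive and negative parts of $w_k$, set

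$$x_k:=(w_k^+,w_k^-,\mathbf 1_i,y_{hr})\in\{0,1\}^{4n}.$$

For $x=(w',w'',\xi,y)$ define

$$Ax:=(w'-w'',\xi),\qquad Bx:=\Big(0,\ \omega(y)\sum_{i=1}^n2^{-hp(i-1)}\mathbf 1_i\Big),\qquad f_0(x):=-\sqrt{n+1}\sum_{i=1}^n\xi_i.$$

Then $\|v_k\|=\sqrt{n+1}$, which gives (i). For $k\ne l$ we have $\Gamma(v_k,v_l)=\mu+O(n^{-1/3})$, which gives (ii) for large $n$. Finally, $2^{-hk}\le\sqrt{n+1}\,b_k<2^{1-hk}$, which gives (iii). Hence $W(4n+1)=\Omega(n^2\log n)$.

**Problem 2** (lower bound in Theorem 1(c)). Let $\mu=1$, so that $0<\eta\le1$. Let $q$ be a large power of 2, and let $\psi:\mathbb F_q\to\{-1,1\}$ be a nontrivial additive character. Each of the $q^4$ polynomials

$$\pi(y)=a_2y^{q+1}+a_1^qy^q+a_1y+a_0\qquad(a_0,a_2\in\mathbb F_q,\ a_1\in\mathbb F_{q^2})$$

maps $\mathbb F_{q^2}$ into $\mathbb F_q$. Associate with it the sign vector

$$\big(\psi(\lambda\pi(y))\big)_{\lambda\in\mathbb F_q\setminus\{0\},\ y\in\mathbb F_{q^2}},$$

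which has $D:=(q-1)q^2$ coordinates.

The vectors of two distinct polynomials have inner product $qZ-q^2$, where $Z$ is the number of zeros of their difference. By the degree bound, $Z\le q+1$, and $Z\le q$ if the coefficients $a_2$ agree. So the vectors fall into $q$ *groups* of size $q^3$, according to $a_2$. Inner products are at most $0$ within a group and at most $q$ between groups.

Take $q$ copies of this family, and multiply the coordinates in each copy by independent random signs. By Hoeffding's inequality, two vectors from different copies have inner product above $q^2$ with probability at most $\exp(-q/2)$. There are at most $q^{10}$ pairs, so for large $q$ we can fix signs for which this never happens.

Number the groups $j=0,\dots,q^2-1$, with group $j$ in copy $\lfloor j/q\rfloor$. Number the vectors of group $j$ as $w_k$, where $k=jq^3+i$ and $1\le i\le q^3$. Put

$$r_k:=\Big\lceil q^6\exp\Big(-\frac{3j}{q^2}-\frac{3\lfloor j/q\rfloor}{q}\Big)\Big\rceil-i,\qquad v_k:=r_k\,(w_k,\mathbf 1_i)\in\mathbb Z^{D+q^3}.$$

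The exponential factor is at least $\exp(-6)$, so rounding and subtracting $i$ cause a relative error $O(q^{-3})$. For large $q$ and $k<l$ we obtain the following bounds.

| Position of $k$ and $l$ | $\cos\angle(v_k,v_l)$ | $r_k/r_l$ |
|---|---|---|
| Same group | $\le0$ | $>1$ |
| Same copy, different groups | $\le2/q^2$ | $>1+2/q^2$ |
| Different copies | $\le2/q$ | $>1+2/q$ |

The appended coordinates ensure that no two vectors point in opposite directions. Consequently,

$$\Gamma(v_k,v_l)=\frac{r_l}{r_k}\big(1+\eta\cos\angle(v_k,v_l)\big)$$

is positive for all $k\ne l$ and less than 1 for $k<l$. Thus (ii) holds for some $\beta$ depending on $q$. Take the corresponding $\tau$.

Let $x_k$ consist of the binary digits of the positive and negative parts of $v_k$, followed by the indicator vector of its group $j$. This uses $O(q^3\log q)$ variables, and a linear map $A$ recovers $v_k$.

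Let $f_0(x)$ be $-\sqrt{D+1}$ times the sum of the last $q^3$ coordinates of $Ax$. This gives (i). Let $B$ ignore the digits and send the indicator of group $j$ to $(0,\sum_i\tau^{jq^3+i}\mathbf 1_i)$. Then $b_k=\tau^k/\sqrt{D+1}$, which gives (iii).

Lemma 6 yields a run of length at least $q^5$. Choosing the largest $q$ allowed by $n$ variables gives $W(n)=\Omega((n/\log n)^{5/3})$.

**Problem 3** (lower bound in Theorem 1(d)). Here one constraint suffices. Choose an integer $h$ with $2^h\ge16\kappa$. With the notation of Lemma 2, put

$$x_k:=(y_{2hk},y_{hk}),\qquad f(y,y'):=\omega(y),\qquad f_0(y,y'):=-\omega(y'),$$

for $1\le k\le T/(2h)$. Starting from $z_1=0$, define recursively

$$g_k:=-L(x_k,z_k)=\omega(y_{hk})-\kappa\rho_k\sum_{i<k}\frac{g_i}{\rho_i}.$$

By induction $2^{-hk-1}\le g_k\le2^{1-hk}$, because these bounds for $i<k$ make the subtracted term at most $8\kappa\,2^{-h}2^{-hk}$. Since $\Gamma_{ij}=\kappa\rho_j/\rho_i\le2\kappa\,2^{-2h}$ for $i<j$, the left side of (14) is at most

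$$\big(4\cdot2^{-h}+16\kappa\,2^{-2h}\big)g_k<g_k.$$

Lemma 5 gives $W(2n)=\Omega(n\log n)$. This completes the proof of Theorem 1. □

### 5.3. COMMENTS ON THE RESULTS

The distance estimate in [4, Section 5.1] leads to the coefficient $\eta=\delta/(1+(1+\alpha)^2)$ with $0<\delta<2$. Every such coefficient has $\mu<1$, so in rule (4) it falls under part (a) or (b) of Theorem 1. The wider range in [4, Equation (23)] allows $\eta$ up to 2 and includes parts (c) and (d). The practical rule [4, Equation (30)] adds a term that is nonnegative while $c_k$ stays below a chosen bound $\hat c$. Theorem 2 covers that part of a run whenever $(2+\alpha)\eta\ge1$.

The upper bounds also apply to nonlinear data, because $X$ is arbitrary. For polynomials of fixed degree $d$ in binary variables, treat the monomials as $O(n^d)$ new variables. An affine inequality written as $\max\{0,g(x)\}=0$, as in [4], is linear in $n+1$ further binary variables: the indicator of $g(x)>0$ and its products with the coordinates of $x$. Neither substitution changes the dual iterates, so Theorems 2 and 3 hold with $n$ replaced by the new number of variables.

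We have not determined the power of the logarithm in Theorem 1(c). Problems 1 and 2 also use a number of constraints that grows with $n$, so they do not settle the worst case for fixed $m$.
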